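# Worst-Case Routing Coalitions: When Can Routing Replace Side Payments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coalitional routing game of Blocq and Orda, in which a deviating coalition incurs its maximin cost and users cannot compensate one another. We ask when the absence of side payments matters. The users share a source and a destination, their costs are additive, and link costs are finite, strictly increasing, convex and continuously differentiable.

In series-parallel networks, we establish that the maximin cost is a concave function of a coalition's demand, and that the core equals the core of the game *with* side payments. Every stable division of the optimal cost, including the Shapley value, can therefore be realized by routing alone. For arbitrary demands, the Routing Game Nucleolus of such a network is unique and system-optimal, and an explicit recursion determines it, smallest user first.

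In every other network, suitable costs and demands destroy both the concavity and the equality of the cores, and make the system cost of the nucleolus an arbitrarily large multiple of the optimum.

## 1 Introduction

Users that split their traffic selfishly over a shared network typically reach an inefficient operating point [1]. They can do better by agreement, provided that no group prefers to leave it. Blocq and Orda [2] proposed to judge agreements from a worst-case perspective: a departing coalition expects the remaining users to route so as to hurt it most, and then responds optimally. Since delay cannot be handed from one user to another, the resulting game has non-transferable utility.

For additive costs on parallel links, they proved that the Proportional Cost Allocation (PCA) lies in the core, whereas some other system-optimal allocations need not. They also introduced a min-max fair solution, the Routing Game Nucleolus (RGN), and showed that it equals the PCA when all demands are equal. The rest of the core and the RGN of unequal users were left undetermined. For bottleneck costs, they observed that the RGN can fail to be system-optimal.

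Other related work concerns a single coalition or attacker. Chakrabarty, Karande and Sangwan [3] showed that, on parallel links with linear costs, malicious traffic does no more harm than selfish traffic, and noted that this fails in general networks. Convex costs on parallel links are treated in [2]. Wan [4] proved that, on parallel links, the average cost of a coalition facing selfish traffic falls with its size. Hoefer, Olbrich and Skopalik [5] showed that optimal adversarial flows against selfish traffic are NP-hard to compute.

Much more is known when side payments are allowed. If coalition costs are submodular, the core has an explicit description [6], and the classical nucleolus [7] can be computed in polynomial time [8], [9]. This theory does not apply directly to the game of [2]. Its costs were not known to be submodular, its excesses are normalized by demand, and a division of the total cost is available only if some routing produces it.

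Users do, however, have a substitute for money: they can trade places on fast and slow paths. We ask *when routing alone can do the work of side payments*, and whether fairness must otherwise be paid for with efficiency.

### Our Contribution

We consider additive costs, a common source and destination, and the link costs specified in Section 2. For series-parallel networks we establish the following.

- The maximin cost is a minimum of explicit affine functions of the demand, and selfish nonatomic outsiders attain it (Theorem 3.1).
- The core equals the core of the submodular game with side payments (Theorem 3.3).
- The RGN is unique and system-optimal for all demands (Theorem 3.4). We characterize when it equals the PCA (Proposition 3.1).
- With $N$ users, the RGN is determined by $O(N^3)$ maximin values (Theorem 3.5). For polynomial link costs of fixed degree with nonnegative coefficients, it can be computed to any precision in polynomial time (Theorem 3.6).

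To our knowledge, the last three items are new even for parallel links.

We then show that the class of networks cannot be enlarged. Every other network admits instances in which selfish outsiders are not the worst case, submodularity fails, the two cores differ, and the RGN is arbitrarily inefficient (Theorem 4.1). Thus the worst-case ratio between the system cost of the RGN and the optimum is either $1$ or $\infty$, depending only on the topology.

## 2 Model and Game Theoretic Formulations

### 2.1 Model

A *network* is a directed multigraph with link set $E$, source $s$ and destination $d$. A *path* is a simple $s$–$d$ path, and we assume that every link lies on one. A network is *series-parallel* if it is a single link, or a series or parallel composition of two series-parallel networks.

The users $\mathcal N=\{1,\dots,N\}$, $N\ge2$, have demands $0<r^1\le\dots\le r^N$. We write $r^S=\sum_{i\in S}r^i$ and $R=r^{\mathcal N}$. For a cost vector $x$, we write $x(S)=\sum_{i\in S}x^i$.

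Let $F(r)\subset\mathbb R^E$ be the compact convex set of link flows obtained by splitting $r$ units among the paths. Inequalities between flows, and positive parts, are taken link by link. Series-parallel networks are acyclic. Hence, in such a network, $h\in F(a)$, $f\in F(b)$ and $f\le h$ imply $h-f\in F(a-b)$.

Each link has a cost per unit of flow $T_e:[0,\infty)\to[0,\infty)$, which is strictly increasing, convex and continuously differentiable. These are the assumptions of [2] for additive games, except that we exclude infinite values.

### 2.2 User and system costs

Write $\langle f,T(h)\rangle=\sum_e f_eT_e(h_e)$. If each user $i$ routes $f^i\in F(r^i)$ and $h=\sum_i f^i$, then user $i$ pays $\langle f^i,T(h)\rangle$. The cost vectors that arise in this way are called *feasible*.

The system cost is $C(h)=\langle h,T(h)\rangle$, and $J^*$ is its minimum over $F(R)$. The PCA is the vector $\pi^i=r^iJ^*/R$. The cost of a cheapest path under $h$ is

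$$L(h)=\min_p\sum_{e\in p}T_e(h_e).$$

A coalition that routes $f$ while the outsiders route $g$ pays $J(f,g)=\langle f,T(f+g)\rangle$, which is convex in $f$.

### 2.3 Nonatomic users

A pair $(f,g)\in F(r)\times F(R-r)$ is a *composite equilibrium of size $r$* [4], [10] if $f$ minimizes $J(\cdot,g)$ over $F(r)$ and $g$ uses only cheapest paths, that is,

$$\langle g,T(f+g)\rangle=(R-r)\,L(f+g).\tag{1}$$

Such a pair exists for every $r\in[0,R]$, by Kakutani's fixed point theorem.

### 2.4 Coalitional game

We follow [2]. The *maximin cost* of demand $r$ is

$$v(r)=\max_{g\in F(R-r)}\ \min_{f\in F(r)}J(f,g),$$

so $v(0)=0$ and $v(R)=J^*$. A pair $(f,g)\in F(r)\times F(R-r)$ is a *maximin flow profile* if $f$ minimizes $J(\cdot,g)$ and $J(f,g)=v(r)$.

For a nonempty coalition $S$, the set $V(S)$ consists of all vectors $(\langle f^i,T(f+g)\rangle)_{i\in S}$, where $(f,g)$ is a maximin flow profile for $r^S$ and $f=\sum_{i\in S}f^i$ with $f^i\in F(r^i)$. The coalition *blocks* $x$ if some $z\in V(S)$ has $z^i<x^i$ for all $i\in S$. The *core* is the set of unblocked vectors in $V(\mathcal N)$.

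The *excess* of $S$ at $x$ is

$$e_S(x)=\frac{x(S)-v(r^S)}{r^S}.$$

List the excesses of the nonempty proper coalitions in non-increasing order. The *RGN* is the set of feasible vectors that minimize this list lexicographically. It is nonempty by compactness.

If side payments were allowed, the stable divisions of the cost of $S$ would form the polytope

$$B(S)=\{z\in\mathbb R^S:\ z(S)=v(r^S),\ \ z(Q)\le v(r^Q)\ \text{ for all }Q\subseteq S\}.\tag{2}$$

We use the following classical result [6], [11].

**Fact 2.1.** *Let $w$ be concave on $[0,r^S]$ with $w(0)=0$. Then $Q\mapsto w(r^Q)$ is submodular, and the polytope (2), with $w$ in place of $v$, is the convex hull of the marginal vectors. The marginal vector of an ordering of $S$ charges user $i$ the amount $w(r^Q+r^i)-w(r^Q)$, where $Q$ is the set of its predecessors.*

## 3 Series-Parallel Networks

### 3.1 Maximin flow profile

We begin with a standard type of series-parallel argument (cf. [12]). It lets a coalition fit its flow under any target flow, whatever the outsiders do. On parallel links, such responses appear in [3] with the selfish equilibrium as the target, and in [2] with the optimum as the target.

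**Lemma 3.1.** *Consider a series-parallel network, $h\in F(a)$ and $g\in F(b)$, where $a\ge b$. There exists $f\in F(a-b)$ with $f\le(h-g)^+$.*

*Proof.* We use induction on the network. For a single link, take $f=h-g$. For a series composition, concatenate the flows obtained in the two components.

For a parallel composition, let $h$ and $g$ send $a_j$ and $b_j$ units through component $j\in\{1,2\}$. That component contains a flow of value $(a_j-b_j)^+$ bounded by $(h-g)^+$. The two values sum to at least $a-b$, so scaling down the combined flow gives $f$. ∎

For $h\in F(R)$ and $r\in[0,R]$, define

$$W_h(r)=\max\{\langle f,T(h)\rangle:\ f\in F(r),\ f\le h\}.$$

We call a maximizer a *costliest $r$-part* of $h$. Taking convex combinations of maximizers shows that $W_h$ is concave. Also, $W_h(0)=0$.

**Theorem 3.1.** *Consider a series-parallel network. For all $r\in[0,R]$ and $h\in F(R)$,*

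$$v(r)\le W_h(r)\le C(h)-(R-r)L(h).\tag{3}$$

*Every composite equilibrium $(f,g)$ of size $r$ is a maximin flow profile, and both inequalities are tight at $h=f+g$. Consequently,*

$$v(r)=\min_{h\in F(R)}\big[C(h)-(R-r)L(h)\big],\tag{4}$$

*and $v$ is concave.*

*Proof.* Fix $h$, and consider any $g\in F(R-r)$. Lemma 3.1 provides $f\in F(r)$ with $f\le(h-g)^+$. On every link with $f_e>0$ we have $f_e+g_e\le h_e$. Hence

$$J(f,g)\le\langle f,T(h)\rangle\le W_h(r),$$

which proves the first inequality.

If $f\in F(r)$ and $f\le h$, then $h-f\in F(R-r)$, so $\langle h-f,T(h)\rangle\ge(R-r)L(h)$. This proves the second inequality.

Now let $(f,g)$ be a composite equilibrium of size $r$, and put $h=f+g$. Since $f$ is a best response to $g$, equation (1) gives

$$v(r)\ge J(f,g)=C(h)-(R-r)L(h).$$

Together with (3), this forces equality throughout. Finally, (4) expresses $v$ as a minimum of affine functions of $r$. ∎

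By (4), the unit cost of the nonatomic users at a composite equilibrium of size $r$ is the slope of a supporting line of $v$ at $r$. Both this slope and the coalition's average cost $v(r)/r$ are therefore non-increasing in $r$. This extends the corresponding results of [4] from parallel links to series-parallel networks.

### 3.2 Worst-case coalitions

We next determine how freely a coalition can divide its maximin cost. The following lemma is a form of the greedy property of series-parallel flows [13].

**Lemma 3.2.** *Consider a series-parallel network, a costliest $r$-part $f$ of $h$, and $0\le r'\le r$. There is a costliest $r'$-part $f'$ of $h$ with $f'\le f$.*

*Proof.* Let $u$ be any costliest $r'$-part. Lemma 3.1 gives $q\in F(r-r')$ with $q\le(f-u)^+$. Then $u+q\in F(r)$ and $u+q\le\max\{u,f\}\le h$. Therefore

$$\langle u+q,T(h)\rangle\le\langle f,T(h)\rangle.$$

The flow $f'=f-q$ lies in $F(r')$, is bounded by $f$, and satisfies $\langle f',T(h)\rangle\ge\langle u,T(h)\rangle=W_h(r')$. ∎

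**Theorem 3.2.** *Consider a series-parallel network. Then $B(S)\subseteq V(S)$ for every nonempty coalition $S$.*

*Proof.* Let $(f,g)$ be a composite equilibrium of size $r^S$, and put $h=f+g$. Let $Z$ be the set of cost vectors obtained by splitting $f$ among the members of $S$. The link costs $T_e(h_e)$ do not depend on the split, so $Z$ is convex. By Theorem 3.1, $Z\subseteq V(S)$ and $f$ is a costliest $r^S$-part of $h$.

Fix an ordering of $S$, and let $S_j$ consist of its first $j$ users. Repeated use of Lemma 3.2 yields flows

$$0=u_0\le u_1\le\dots\le u_{|S|}=f,$$

where $u_j$ is a costliest $r^{S_j}$-part of $h$. Assign $u_j-u_{j-1}$ to the $j$th user, who then pays $W_h(r^{S_j})-W_h(r^{S_{j-1}})$.

Thus $Z$ contains every marginal vector of $W_h$. By Fact 2.1, it contains every $z$ with $z(S)=W_h(r^S)$ and $z(Q)\le W_h(r^Q)$ for all $Q\subseteq S$. By Theorem 3.1, $v\le W_h$, with equality at $r^S$. Hence every $z\in B(S)$ meets these conditions. ∎

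In other words, a coalition can implement any internally stable division of its cost without changing the load on a single link.

### 3.3 The core

Given costs $x^i$ for a set $P$ of users, order these users by non-increasing unit cost $x^i/r^i$. A *prefix* is an initial segment of this order, possibly empty.

**Lemma 3.3.** *If $w$ is concave on $[0,r^P]$, then the minimum of $w(r^Q)-x(Q)$ over $Q\subseteq P$ is attained at a prefix.*

*Proof.* Let $\ell$ be the piecewise linear function through the points $(r^Q,x(Q))$ of the prefixes. The value $\ell(\rho)$ is the largest cost of a fractional selection of users with total demand $\rho$. Hence $x(Q)\le\ell(r^Q)$ for every $Q\subseteq P$. The function $w-\ell$ is concave between consecutive prefix demands, so it attains its minimum at one of them. ∎

**Theorem 3.3.** *Consider a series-parallel network.*

1. *The core equals $B(\mathcal N)$. It is the convex hull of the marginal vectors of $v$, and so contains their average, the Shapley value.*
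2. *A vector $x$ with $x(\mathcal N)=J^*$ lies in the core if and only if $x(Q)\le v(r^Q)$ for its $N-1$ nonempty proper prefixes $Q$.*
3. *Every feasible vector outside the core is blocked by some coalition through the restriction of a core vector to that coalition.*

*Proof.* Let $x\in B(\mathcal N)$. By Theorem 3.2, $x\in V(\mathcal N)$. Every $z\in V(S)$ has $z(S)=v(r^S)\ge x(S)$, so no coalition blocks $x$.

For the converse we adapt an argument of Shapley [6]. Let $x\notin B(\mathcal N)$ be feasible. Since $x(\mathcal N)\ge J^*$, some coalition, possibly $\mathcal N$, has positive excess. Choose $S\subseteq\mathcal N$ of largest excess, and set

$$z^i=x^i-e_S(x)\,r^i,\qquad i\in S.$$

Then $z(S)=v(r^S)$, and for every nonempty $Q\subseteq S$,

$$z(Q)\le x(Q)-e_Q(x)\,r^Q=v(r^Q).$$

Thus $z\in B(S)\subseteq V(S)$, and $S$ blocks $x$. With Fact 2.1, this proves part 1.

Moreover, $z$ is a convex combination of marginal vectors of orderings of $S$. Appending the other users to these orderings extends $z$ to a vector in $B(\mathcal N)$, which proves part 3. Part 2 follows from part 1 and Lemma 3.3. ∎

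Theorem 3.3 shows that forbidding side payments neither removes a stable cost vector nor creates one.

### 3.4 The Routing Game Nucleolus

The RGN is selected from all feasible vectors, including inefficient ones. We now show that, in a series-parallel network, it is always efficient. Let $H=\{x\in\mathbb R^N:x(\mathcal N)=J^*\}$.

**Theorem 3.4.** *Consider a series-parallel network. The RGN is a single vector $\nu$, which lies in the core and is therefore system-optimal. It is also the unique lexicographic minimizer of the ordered excesses over $H$.*

*Proof.* The points of $H$ with no positive excess form the nonempty compact set $B(\mathcal N)$. Hence lexicographic minimizers over $H$ exist, and all of them lie in $B(\mathcal N)$.

Uniqueness follows as in [7]. Suppose that $x\ne y$ are minimizers. Among the coalitions with $e_S(x)\ne e_S(y)$, let $\tau$ be the largest excess at either vector, attained, say, at $x$. At $(x+y)/2$ all these coalitions have excess below $\tau$, while the other excesses are unchanged. The midpoint thus improves on $x$, a contradiction.

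The minimizer $\nu$ is feasible by Theorem 3.2. If $x\notin H$ is feasible, then $(x^i-tr^i)_i\in H$ for some $t>0$, and this shift lowers every excess by $t$. Hence $x$ is strictly worse than $\nu$. ∎

The next proposition sharpens the result of [2] on symmetric users to a characterization.

**Proposition 3.1.** *Consider a series-parallel network. The RGN equals the PCA if and only if all demands are equal or $v$ is linear on $[0,R-r^1]$. In every other case, $\nu^1>\pi^1$.*

*Proof.* We have $e_S(\pi)=J^*/R-v(r^S)/r^S$. By concavity, $v(r)/r$ is non-increasing, and it takes equal values at $r<r'$ only if $v$ is linear on $[0,r']$. The largest excess at $\pi$ is therefore $\mu=e_{\mathcal N\setminus\{1\}}(\pi)$.

Any $x\in H\setminus\{\pi\}$ has $x^i>\pi^i$ and $x^j<\pi^j$ for some $i,j$. If $v$ is linear on $[0,R-r^1]$, then $e_{\{i\}}(x)>\mu$. If all demands are equal, then $e_{\mathcal N\setminus\{j\}}(x)>\mu$. In both cases $\nu=\pi$.

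Otherwise, $\mu$ is attained exactly by the coalitions $\mathcal N\setminus\{i\}$ with $r^i=r^1$. Slightly raise the cost of each such user $i$, and lower that of user $N$ so as to remain in $H$. The largest excess drops below $\mu$. Hence $e_{\mathcal N\setminus\{1\}}(\nu)<\mu$, that is, $\nu^1>\pi^1$. ∎

We proceed to determine $\nu$ for arbitrary demands. As in algorithms for the classical nucleolus (see [9]), we combine reduced games with a theorem of Fujishige [14].

**Fact 3.1.** *Let $b$ be defined on the nonempty proper subsets of $U$, and satisfy the submodular inequality for all $S,S'$ with $S\cap S'\ne\emptyset$ and $S\cup S'\ne U$. The system*

$$x(U)=X,\qquad x(S)\le b(S)\quad(\emptyset\ne S\subsetneq U)$$

*is solvable if and only if every partition $S_1,\dots,S_m$ of $U$ with $m\ge2$ satisfies*

$$\sum_j\big(X-b(U\setminus S_j)\big)\ \le\ X\ \le\ \sum_j b(S_j).$$

In our game the critical partitions can be identified in advance. Let $k<N$, and suppose that $\nu^1,\dots,\nu^{k-1}$ are known. Put $P=\{1,\dots,k-1\}$, $U=\{k,\dots,N\}$ and $X=J^*-\nu(P)$. For $t\in\mathbb R$ and $\rho\in[0,r^U]$, define

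$$\phi_t(\rho)=\min_{Q\subseteq P}\big[v(r^Q+\rho)+t\,(r^Q+\rho)-\nu(Q)\big],\qquad \psi_t(\rho)=X-\phi_t(r^U-\rho).$$

For $k\le l<N$, let $\rho_l=r^{l+1}+\dots+r^N$ and

$$A_l(t)=\sum_{i=k}^{l}\phi_t(r^i)+\phi_t(\rho_l)-X,\qquad D_l(t)=X-\sum_{i=k}^{l}\psi_t(r^i)-\psi_t(\rho_l).$$

These $2(N-k)$ functions are continuous and piecewise linear, with slopes in $[r^1,NR]$. Each therefore has a unique root. Let $t_k$ be the largest of the roots.

**Theorem 3.5.** *Consider a series-parallel network. For $k=1,\dots,N-1$,*

$$\nu^k=\begin{cases}\phi_{t_k}(r^k)&\text{if }A_l(t_k)=0\text{ for some }l,\\ \psi_{t_k}(r^k)&\text{if }D_l(t_k)=0\text{ for some }l,\end{cases}$$

*and $\nu^N=J^*-\sum_{i<N}\nu^i$. The recursion requires $O(N^3)$ evaluations of $v$ and polynomially many arithmetic operations.*

*Proof.* Consider the vectors $x\in H$ that agree with $\nu$ on $P$. A coalition that contains $U$, or is disjoint from it, has the same excess at all of them. By Theorem 3.4, $\nu$ therefore minimizes the largest excess of the remaining coalitions over these vectors. That excess is at most $t$ if and only if

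$$x(U)=X,\qquad x(S)\le\phi_t(r^S)\quad(\emptyset\ne S\subsetneq U).\tag{5}$$

The function $\phi_t$ is a minimum of concave functions. Hence it is concave, and $\psi_t$ is convex. By Fact 3.1, system (5) is solvable if and only if

$$\sum_j\psi_t(r^{S_j})\le X\le\sum_j\phi_t(r^{S_j})\tag{6}$$

for all partitions of $U$ into $m\ge2$ blocks.

Fix $m$ and put $l=k+m-2$. For $q<m$, any $q$ blocks of a partition have total demand at least $r^k+\dots+r^{k+q-1}$. The block demands of

$$\{k\},\ \dots,\ \{l\},\ \{l+1,\dots,N\}\tag{7}$$

therefore majorize those of every partition into $m$ blocks. By Karamata's inequality, (7) maximizes the left side of (6) and minimizes its right side. Thus (5) is solvable exactly when all $A_l(t)$ and $D_l(t)$ are nonnegative, that is, when $t\ge t_k$.

It follows that $\nu$ satisfies (5) at $t_k$. Applying (5) to $S$ and to $U\setminus S$ gives

$$\psi_{t_k}(r^S)\le\nu(S)\le\phi_{t_k}(r^S).\tag{8}$$

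Over the blocks of (7), the slacks of the upper bounds in (8) sum to $A_l(t_k)$, and those of the lower bounds sum to $D_l(t_k)$. If either sum vanishes, so does its term for the block $\{k\}$. This proves the formula.

By Lemma 3.3, the minimum defining $\phi_t(\rho)$ may be restricted to the $k$ prefixes of $P$, which depend on neither $t$ nor $\rho$. Each step uses $O(N)$ arguments $\rho$, and hence $O(N^2)$ values of $v$. The functions $A_l$ and $D_l$ are then explicit and have $O(N^2)$ linear pieces each. ∎

**Example 3.1.** Take two parallel links with $T_1(z)=z$ and $T_2(z)=z+6$, and demands $(1,2,3)$. Selfish outsiders use link 1, and a coalition of demand $r$ responds by placing $r/4$ on link 2. Thus $v(r)=6r-r^2/8$. The recursion gives $t_1=-5/24$, $t_2=-41/168$ and

$$\nu=\left(\tfrac{17}{3},\tfrac{220}{21},\tfrac{215}{14}\right),\qquad\text{whereas}\qquad\pi=\left(\tfrac{21}{4},\tfrac{21}{2},\tfrac{63}{4}\right).$$

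The users realize $\nu$ by sending $7/18$, $31/63$ and $13/21$ on link 2. These amounts sum to its optimal load of $3/2$.

The values of $v$ can themselves be obtained by convex programming. This yields the following theorem, proven in Appendix A.

**Theorem 3.6.** *Consider a series-parallel network with rational demands, whose link costs are polynomials of fixed degree with nonnegative rational coefficients. Any value $v(r^S)$, and the vector $\nu$, can be computed within additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

## 4 Networks That Are Not Series-Parallel

### 4.1 Maximin flow profile

We rely on the following structural result. It combines [15] with [16, Theorem 4.10], both of which characterize the networks that admit Braess's paradox.

**Fact 4.1.** *A network that is not series-parallel contains distinct nodes $n_1,n_2,n_3,n_4$, directed segments*

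$$n_1\to n_2,\quad n_1\to n_3,\quad n_2\to n_3,\quad n_2\to n_4,\quad n_3\to n_4,$$

*and possibly trivial segments $s\to n_1$ and $n_4\to d$. The segments are node-disjoint except at their common endpoints.*

Fix such a network. Among the paths formed by these segments, call those through $n_1,n_2,n_4$ and through $n_1,n_3,n_4$ the *upper* and *lower routes*. Choose a link $\alpha$ on the segment $n_1\to n_2$ and a link $\beta$ on the segment $n_3\to n_4$. The *zigzag* path through all four nodes contains both. As observed in [3], a path of this kind lets an attacker load several routes with the same flow.

Let $R=10$ and $M\ge400$, and set

$$T_\alpha(z)=9z+M\big((z-1)^+\big)^2,\qquad T_\beta(z)=z+M\big((z-9)^+\big)^2.$$

The other links of the two routes have cost $z/(100|E|)$, so they add at most $0.1$ to the unit cost of a route. All remaining links have cost $\Lambda+z$, where

$$\Lambda=T_\alpha(10)+10\,T_\alpha'(10)\ge M.$$

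Every path other than the two routes then costs at least $\Lambda$.

**Lemma 4.1.** *In this instance, $v(2)\ge2M$ and $v(8)\ge\frac52M$. Moreover, $v(r)\le91+M(10-r)^2$ for $r\in\{8,9,10\}$.*

*Proof.* For the upper bound, let the coalition send one unit on the upper route and $r-1$ units on the lower route. The loads of $\alpha$ and $\beta$ are at most $11-r$ and $9$. Its cost is thus at most

$$9(11-r)+M(10-r)^2+9(r-1)+1=91+M(10-r)^2.$$

For the lower bounds, let $r\in\{2,8\}$ and let all outsiders take the zigzag. Suppose that the coalition sends $r-y$ on the lower route. The function $y\mapsto yT_\alpha(10-r+y)$ has slope at most $\Lambda$ on $[0,r]$. Hence, however the other $y$ units are routed, the coalition pays at least

$$yT_\alpha(10-r+y)+(r-y)T_\beta(10-y)\ \ge\ M\Big[y(9-r+y)^2+(r-y)\big((1-y)^+\big)^2\Big].$$

If $y\ge1$, the bracket is at least $4$. If $y\le1$ and $r=2$, it is at least $49y+(2-5y)\ge2$. If $y\le1$ and $r=8$, it is at least $4y^2+7(1-y)^2\ge28/11>5/2$. ∎

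### 4.2 The core and the Routing Game Nucleolus

**Theorem 4.1.** *Consider any network that is not series-parallel, any $M\ge400$, and the link costs above.*

1. *Every composite equilibrium of size $2$ costs the coalition less than $19$, whereas $v(2)\ge2M$.*
2. *For demands $(1,1,8)$, the function $S\mapsto v(r^S)$ is not submodular. In particular, $v$ is not concave.*
3. *For demands $(2,8)$, the polytope $B(\mathcal N)$ contains an infeasible vector, and so differs from the core.*
4. *For demands $(2,8)$, every vector in the RGN has system cost at least $M/300$, whereas $J^*\le91$.*

*Proof.* **(1)** The upper route always costs less than $\Lambda$, so selfish outsiders use only the two routes. Hence $g_\alpha+g_\beta=8$, and $(1-g_\alpha)^++(9-g_\beta)^+\ge2$. The coalition can therefore route its demand at unit cost at most $9.1$.

**(2)** The coalitions $\{1,3\}$ and $\{2,3\}$ violate submodularity, since

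$$2v(9)\le2M+182<\tfrac52M\le v(8)+v(10).$$

**(3)** The vector $(v(2),\,J^*-v(2))$ lies in $B(\mathcal N)$ and has a negative entry.

**(4)** Let user 1 send $3/2$ on the upper route, and let all remaining flow take the lower route. The resulting cost vector $\bar x$ satisfies $\bar x^1\le3M/8+25$ and $0\le\bar x^2\le8\cdot8.6$. By Lemma 4.1,

$$e_{\{1\}}(\bar x)\le-\tfrac{13}{16}M+12.5\ <\ -\tfrac12M-12\le e_{\{2\}}(\bar x).$$

Let $x$ be in the RGN, and let $h$ be the total flow of a routing that realizes it. The largest excess at $x$ is at most $e_{\{2\}}(\bar x)$, so $x^2\le\bar x^2$. Hence some path costs at most $8.6$ under $h$. This path must be one of the two routes, so $h_\alpha\le0.96$ or $h_\beta\le8.6$.

If at least $0.02$ units use paths other than the two routes, then $C(h)\ge0.02\Lambda\ge M/50$. Otherwise $h_\alpha+h_\beta\ge9.98$, and therefore $h_\beta\ge9.02$ or $h_\alpha\ge1.38$. In that case,

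$$C(h)\ge M\min\{9\cdot0.02^2,\ 0.38^2\}\ge M/300.\qquad∎$$

Part 4 shows what is lost without side payments. The small user is far more exposed to attack, so min-max fairness asks it to favor the large user. It cannot pay, and can help only by overloading one route to relieve the other. A bounded gain for the large user is then bought with an arbitrarily large loss for the system.

The computation of maximin costs in Theorem 3.6 also fails to extend to general networks, unless P = NP. The following counterpart of the hardness result in [5] is proven in Appendix B.

**Proposition 4.1.** *Computing $v(r^1)$ within a given additive error is NP-hard, even for two users in an acyclic network whose link costs are polynomials of degree at most two with nonnegative rational coefficients.*

## 5 Conclusions

We asked when routing can replace side payments in the worst-case additive routing game with a common source and destination. Within our class of link costs, it can do so for all costs and demands exactly when the network is series-parallel. In such a network, a mediator can test a proposal with $N-1$ inequalities, realize any stable division by assigning users to paths, and offer the min-max fair solution at no loss to the system.

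In any other network, the same fairness criterion can select an arbitrarily inefficient routing. A mediator there should either permit payments or impose system optimality as a separate requirement. Users with different sources or destinations are not covered by our analysis.

## Appendix A: Proof of Theorem 3.6

**Computing $v$.** For $y,z\ge0$, define

$$K_e(y,z)=\begin{cases}(y-z)\,T_e(y)&\text{if }y\ge z,\\ -\int_y^zT_e(u)\,du&\text{if }y\le z.\end{cases}$$

Its partial derivatives are

$$\partial_yK_e=T_e(y)+(y-z)^+T_e'(y),\qquad\partial_zK_e=-T_e(\max\{y,z\}).$$

Thus $K_e$ is convex in $y$ and concave in $z$. Also, $K_e(y,z)\le(y-z)T_e(y)$, with equality when $y\ge z$. Consider the convex function

$$\Psi(h)=\max_{g\in F(R-r)}\sum_eK_e(h_e,g_e).$$

Restricting the maximum to $g\le h$ gives $\Psi(h)\ge W_h(r)$. The upper bound on $K_e$ gives $\Psi(h)\le C(h)-(R-r)L(h)$. By Theorem 3.1, both bounds have minimum $v(r)$ over $h\in F(R)$. Hence

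$$v(r)=\min_{h\in F(R)}\Psi(h).$$

The ellipsoid method minimizes a convex function over an explicit rational polytope within error $\delta$, in time polynomial in the input length and $\log(1/\delta)$. It suffices that the function can be evaluated to any precision in polynomial time and has a Lipschitz constant of polynomial bit length [17, Section 4.3].

For rational $r$ and the stated link costs, these conditions hold for the concave maximization that defines $\Psi$. They then hold for the minimization of $\Psi$.

**Computing $\nu$.** Suppose that the values of $v$ and the computed costs of users $1,\dots,k-1$ are accurate within $\delta$. Apply Lemma 3.3 to the computed costs and the exact function $v$. It shows that the computed versions of $X$, $\phi_t$ and $\psi_t$ are accurate within $2N\delta$, uniformly in $t$.

The functions $A_l$ and $D_l$ are therefore accurate within $O(N^2\delta)$. Their slopes lie in $[r^1,NR]$, so the largest root is accurate within $O(N^2\delta/r^1)$. The function selected by the algorithm consequently has exact value $O(N^3R\delta/r^1)$ at $t_k$.

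That value is a sum of nonnegative slacks in (8), one of which is the distance between $\nu^k$ and the selected formula. Each step thus multiplies the error bound by $O(N^3R/r^1)$. It suffices to evaluate $v$, and to round each computed cost, with $\log_2(1/\varepsilon)+O(N\log(NR/r^1))$ fractional bits. ∎

## Appendix B: Proof of Proposition 4.1

We reduce from Partition. Let $w_1,\dots,w_n$ be positive integers with even sum $\Omega$.

Build two internally disjoint *lanes* from $s$ to $d$. Each has $n$ *main* links, the $j$th of cost $w_jz^2$. Consecutive main links of a lane are joined by a connector of cost $z/(24n)$. For $j<n$, add a link of cost $\Omega+z$ from the head of the $j$th main link of each lane to the tail of the $(j+1)$st main link of the other.

The network is acyclic. A path uses exactly one of the two $j$th main links for every $j$, and all such choices are possible. The demands are $r=1/(36\Omega)$ and $1$.

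If an equal partition exists, the outsider takes the corresponding path. Each lane then costs at least $\Omega/2$, and every other path costs at least $\Omega$. Hence $v(r)\ge r\Omega/2$.

Suppose that no equal partition exists. Let the outsider place $g_j$ and $1-g_j$ on the two $j$th main links, and put

$$c_1=\sum_jw_jg_j^2,\qquad c_2=\sum_jw_j(1-g_j)^2,\qquad\Delta=\sum_jw_j\min\{g_j,1-g_j\}.$$

Then $c_1+c_2=\Omega-2\sum_jw_jg_j(1-g_j)\le\Omega-\Delta$. Moreover,

$$c_1\le\sum_{g_j>1/2}w_j+\Delta,\qquad c_2\le\sum_{g_j\le1/2}w_j+\Delta,$$

and one of the two sums is at most $\Omega/2-1$. Therefore

$$\min\{c_1,c_2\}\le\frac\Omega2+\min\Big\{-\frac\Delta2,\ \Delta-1\Big\}\le\frac\Omega2-\frac13.$$

Let the small user take the lane that attains this minimum. Its own flow raises the unit cost of the main links by at most $3r\Omega=1/12$ in total, and the connectors contribute at most $1/12$. Thus $v(r)\le r(\Omega/2-1/6)$.

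Computing $v(r)$ within $r/13$ therefore decides the Partition instance. ∎
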